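# Renaming Variables Apart in QBF and DQBF Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus D-IR-calc is first-order resolution on the EPR translation of a DQBF, with the truth predicate resolved away and with only one copy of each universal variable per clause. We determine what further copies are worth. Already on QBF they form a strict hierarchy: for every $k$, allowing $k+1$ copies is exponentially stronger than allowing $k$, even if the weaker calculus gets propositional reasoning for free.

We then fix the universal variables and the permitted dependency sets, the largest of size $h$. Here D-IR-calc is no stronger than resolution on the expansion, while unrestricted renaming obeys a trichotomy. Depending on how the sets overlap, it has the strength of $\mathrm{Res}(2^h)$, of Frege (up to a quasi-polynomial loss), or of Extended Frege. The upper bounds hold for all such formulas. They are attained on formulas with a padding that does not help D-IR-calc. One universal variable suffices for an exponential separation, two for Frege, and three for Extended Frege.

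## 1 Introduction

A dependency quantified Boolean formula (DQBF) lists, for each existential variable, the universal variables it may depend on. In a QBF these lists are nested. Reading existential variables as predicates over $\{0,1\}$ turns either kind of formula into a clause set of effectively propositional logic (EPR) [17, 5]. Beyersdorff, Chew, Schmidt and Suda [5] used this translation to lift the QBF calculus IR-calc [3] to a sound and complete DQBF calculus, D-IR-calc, and to identify it as a subsystem of first-order resolution (FO-res).

They close by observing a difference between the two systems. A first-order prover renames its premises apart, and so can derive a clause such as $\{y(v),z(v')\}$. D-IR-calc has a single copy of $v$ and can only express the weaker $\{y(v),z(v)\}$. This observation concerns one inference and leaves open whether the extra copies shorten refutations.

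The known separations have other causes. Navarro and Voronkov [14] separate EPR resolution from ground resolution, but D-IR-calc is not ground. Egly [11] separates first-order resolution from IR-calc by substituting Skolem terms, which EPR lacks. He also shows that resolving on the truth predicate $p$ of the translation simulates QU-Res, which IR-calc does not simulate [4]. Once $p$ is resolved away, as in [5, 9], renaming is the only difference left. Chew, Janota, Olšák and Suda [9] describe a fragment of EPR that contains the resulting translations of QBFs and is closed under resolution. To our knowledge, the effect of renaming alone on proof size has not been determined.

We ask how much renaming is worth, and give two answers. The first counts copies. Let $\mathsf{FO}_k$ allow $k$ copies of each universal variable per clause. We show that on QBF
$$\text{IR-calc}\equiv \mathsf{FO}_1<\mathsf{FO}_2<\mathsf{FO}_3<\cdots,$$
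with an exponential separation at each step (Theorem 3).

The second answer allows any number of copies, but fixes the universal variables and the family of permitted dependency sets. The expansion then has linear size, so instantiation by constants gains almost nothing. Nevertheless FO-res can be far stronger than resolution. Its strength is determined by the size $h$ of the largest dependency set and by a parameter $\delta$ that measures how the sets overlap (Theorem 11 and Fig. 1).

| $\delta$ | example of permitted sets | D-IR-calc | FO-res |
|---|---|---|---|
| $0$ (includes QBF) | $\emptyset,\{u\}$ | resolution | $\mathrm{Res}(2^h)$ |
| $1$ | $\emptyset,\{u\},\{v\},\{u,v\}$ | resolution | Frege |
| $\ge2$ | $\emptyset,\{u,u'\},\{v\},\{u,u',v\}$ | resolution | Extended Frege |

*Fig. 1. Strength for a fixed family of dependency sets. Each entry is an upper bound relative to the expansion and is attained on padded formulas. The Frege upper bound is quasi-polynomial; all other translations are polynomial.*

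The reason is that a first-order clause is a universally quantified statement about its ground atoms. With renamed copies, it can express a DNF of bounded width when $\delta=0$, the unsatisfiability of a 2-CNF when $\delta=1$, and the value of a circuit when $\delta\geq2$.

## 2 Preliminaries

A DQBF $\Phi$ has universal variables $Y$, existential variables $x$ with dependency sets $Y_x\subseteq Y$, and a matrix of non-tautological clauses. We regard $x$ as a predicate with one argument *position* for each $u\in Y_x$. Arguments are first-order variables or the constants $0,1$.

Each matrix clause gives an *axiom*. We replace every $x$ by the atom $x(Y_x)$, substitute the constants that falsify the universal literals of the clause, and delete those literals. The *expansion* $\exp(\Phi)$ is the propositional CNF of all ground instances of axioms. It is unsatisfiable exactly if $\Phi$ is false.

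Following [5], FO-res operates on clauses as sets and has two rules:

- *Instantiation* derives $C\sigma$ from $C$, where $\sigma$ maps variables to variables or constants.
- *Resolution* derives $C\cup C'$ from $C\cup\{L\}$ and $C'\cup\{\neg L\}$.

The *size* of a refutation is its number of lines plus its number of literal occurrences.

D-IR-calc (IR-calc, on QBF) is the subsystem in which position $u$ only holds $0$, $1$ or $u$. In $\mathsf{FO}_k$, each clause may have at most $k$ distinct variables at each position $u\in Y$. Replacing every variable at position $u$ by $u$ turns an $\mathsf{FO}_1$ refutation into a D-IR-calc refutation, so these two systems are equivalent.

We freely use weakening and introduce tautologies. The usual induction, which replaces each non-tautological line by a subclause, removes both from a refutation. *Propositional consequence* treats distinct atoms as independent Boolean variables. Implicational completeness of resolution gives:

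$(*)$ If $C$ is a propositional consequence of $C_1,\dots,C_q$, and these clauses have $O(1)$ atoms in total, then $R\cup C$ can be derived from the clauses $R\cup C_i$ in $O(1)$ steps without further atoms.

$\mathrm{Res}(j)$ is the extension of resolution to $j$-DNFs, with weakening, $\wedge$-introduction, $\wedge$-elimination and cut. It is closed under substituting literals and constants for variables, as are Frege and Extended Frege (EF). We use the following published facts.

- Frege is p-equivalent to the one-sided sequent calculus with cut, and EF to extended resolution [10, 12].
- EF p-simulates Frege with the substitution rule [13].
- The pigeonhole principle has polynomial-size Frege proofs [7].
- For each $j\ge1$ there are CNFs of size $n^{O(1)}$ with polynomial-size $\mathrm{Res}(j+1)$ refutations that require size $2^{n^{\Omega(1)}}$ in $\mathrm{Res}(j)$ [16].

## 3 A strict hierarchy above IR-calc

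Fix $k\ge1$ and put $r=k+1$. We start from a Tseitin formula [18] on the complete graph with vertices $1,\dots,r$. Vertex $1$ has charge $\chi(1)=1$ and the others have charge $0$. The value of an edge $e$ is the parity of $n$ variables $x_{e,i}$. Each vertex computes the values of its edges privately, and need only do so correctly under one universal assignment of its own choice.

The QBF $\Phi^k_n$ has the prefix
$$\exists\, x_{e,i},a_{c,0},b_{c,1}\ \ \forall u_1\ \ \exists\, a_{c,1},b_{c,2}\ \ \forall u_2\ \cdots\ \forall u_n\ \ \exists\, a_{c,n},z_{c,e,i},$$
where $c$ ranges over vertices, $e$ over edges (with $c\in e$ for $z_{c,e,i}$), and $1\le i\le n$. The matrix consists of the clauses

- (A) $\{a_{c,0}\}$, $\ \{\neg a_{c,i-1},b_{c,i},u_i,a_{c,i}\}$, $\ \{\neg a_{c,i-1},\neg b_{c,i},\neg u_i,a_{c,i}\}$,

and the canonical CNFs of

- (Z) $a_{c,n}\to(z_{c,e,i}=z_{c,e,i-1}\oplus x_{e,i})$, reading $z_{c,e,0}$ as $0$,
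- (V) $a_{c,n}\to\big(\bigoplus_{e\ni c}z_{c,e,n}=\chi(c)\big)$.

There are $O(n)$ clauses, all of bounded width.

**Lemma 1.** *$\Phi_n^k$ has an $\mathsf{FO}_{k+1}$ refutation of size $O(n)$.*

*Proof.* Take disjoint tuples of variables $\bar u^1,\dots,\bar u^r$ and instantiate the axioms of vertex $c$ with $\bar u^c$. Let $R=\{\neg a_{c,n}(\bar u^c)\mid 1\le c\le r\}$. For each edge $e=\{c,d\}$ and $i=1,\dots,n$ in turn, (Z) and $(*)$ give the two clauses of
$$R\vee\big(z_{c,e,i}(\bar u^c)=z_{d,e,i}(\bar u^d)\big).$$
The equations for $i=n$ contradict the parity constraints in (V), since the total charge is odd. So $(*)$ yields $R$.

Now suppose we have $R'\cup\{\neg a_{c,i}(u^c_1,\dots,u^c_i)\}$, where $R'$ has no variable of $\bar u^c$. Instantiate $u_i^c$ once by $0$ and once by $1$. Resolve the results with the two axioms from (A), and then with each other on $b_{c,i}$. This gives $R'\cup\{\neg a_{c,i-1}(u_1^c,\dots,u^c_{i-1})\}$. Repeating this and finally using $\{a_{c,0}\}$ removes the literal. We do so for each $c$. ∎

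The lower bound combines a random restriction with critical assignments, in the tradition of [2]. In the spirit of [6], it holds even when propositional reasoning is free.

**Lemma 2.** *For large $n$, every FO-res refutation of $\Phi^k_n$ with at most $kn$ variables per clause has size greater than $2^{n/(k+7)}$. This holds even if any propositional consequence of earlier lines may be derived in one step.*

*Proof.* Suppose $\pi$ is such a refutation of size $s\le 2^{n/(k+7)}$. Choose $\alpha_1,\dots,\alpha_r\in\{0,1\}^n$ independently and uniformly. Choose a restriction $\rho$ that independently sets each $x_{e,i}$ to $0$, sets it to $1$, or leaves it free, each with probability $1/3$. The ground atoms $z_{c,e,i}(\alpha_c)$ are said to *belong to* $c$. We claim that the following can hold simultaneously.

1. Let $C$ be a line and $\gamma$ a ground substitution that is $0$ on all variables outside $C$. Then there is a vertex $w$ such that $A\gamma$ does not belong to $w$ for any atom $A$ of $\pi$.
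2. Every line mentioning at least $n/4$ of the $x_{e,i}$ is satisfied by $\rho$.
3. Every edge has at least $n/4$ free variables.

For (1), there are at most $s^{r+1}2^{kn}$ choices of $C$, $\gamma$ and atoms $A_1,\dots,A_r$. For each choice, the probability that $A_c\gamma$ belongs to $c$ for all $c$ is at most $2^{-rn}$. So (1) fails with probability at most $s^{k+2}2^{-n}$. Condition (2) fails with probability at most $s(2/3)^{n/4}$, and (3) with probability at most $r^2e^{-n/72}$ by Hoeffding's inequality. All three bounds tend to $0$. Fix a good choice.

For an assignment $\beta\supseteq\rho$ to all $x_{e,i}$, extend $\beta$ to an assignment $M_\beta$ of all ground atoms:

- $a_{c,i}(\theta)$ is true iff $\theta$ is a prefix of $\alpha_c$;
- $b_{c,i}(\theta)$ is the $i$-th bit of $\alpha_c$;
- $z_{c,e,i}(\alpha_c)=\beta(x_{e,1})\oplus\dots\oplus\beta(x_{e,i})$, and all other $z$-atoms are false.

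Call $\beta$ *$c$-critical* if $c$ is the only vertex whose edge values do not sum to its charge modulo $2$. Then $M_\beta$ falsifies only instances of (V) for $c$ at $\alpha_c$, and these contain atoms belonging to $c$. By (3) we can give all edges the value $0$, so a $1$-critical $\beta$ exists. Flipping a free variable of the edge $\{c,w\}$ turns a $c$-critical assignment into a $w$-critical one. In $M_\beta$, the flip changes only that variable and atoms belonging to $c$ or $w$.

Call a line $C$ *bad* if there are a ground substitution $\gamma$, a vertex $c$ and a $c$-critical $\beta$ such that $M_\beta$ falsifies $C\gamma$ and no atom of $C\gamma$ belongs to $c$. The empty clause is bad and no axiom is. If an instance of a line is bad, so is the line. Hence the first bad line $C$ is a propositional consequence of earlier lines.

Take $\gamma,c,\beta$ for this $C$, with $\gamma$ equal to $0$ outside $C$, and take $w$ from (1). Suppose $w\neq c$. As $\rho$ does not satisfy $C$, conditions (2) and (3) give a free variable of $\{c,w\}$ that does not occur in $C$. Flipping it leaves $C\gamma$ false. So in either case there is a $w$-critical $\beta'$ such that $M_{\beta'}$ falsifies $C\gamma$. Then $M_{\beta'}$ falsifies $C'\gamma$ for some earlier line $C'$. By (1), no atom of $C'\gamma$ belongs to $w$. So $C'$ is bad, a contradiction. ∎

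An $\mathsf{FO}_k$ clause over $n$ positions has at most $kn$ variables, so the two lemmas give our first result.

**Theorem 3.** *For each fixed $k\geq1$, the QBFs $\Phi^k_n$ have $\mathsf{FO}_{k+1}$ refutations of size $O(n)$ and require size $2^{\Omega(n)}$ in $\mathsf{FO}_k$, even with free propositional reasoning. In particular, $\mathsf{FO}_2$ is exponentially stronger than IR-calc.*

The exponent has the right order, because an $\mathsf{FO}_{k+1}$ clause has at most $2^{(k+1)n}$ ground instances.

## 4 Simulating strong proof systems by renaming

From now on we fix a *type*: a nonempty finite set $Y$ and a family $\mathcal D$ of subsets of $Y$ that covers $Y$ and contains $\emptyset$. A DQBF has this type if its universal variables are $Y$ and its dependency sets lie in $\mathcal D$. All constants and polynomials may depend on $\mathcal D$.

Let $h=\max_{D\in\mathcal D}|D|$. Write $v\le u$ if every $D\in\mathcal D$ containing $u$ also contains $v$. This is a preorder. Put ${\downarrow}u=\{v\mid v\le u\}$ and
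$$\delta=\max_{v\in D\in\mathcal D}\big|\{u\in D\mid u\text{ and }v\text{ are incomparable}\}\big|.$$
If $\mathcal D$ is a chain, as in QBF, then $\delta=0$. The example of [5] that makes long-distance resolution unsound has $\delta=1$.

A clause is *coherent* if each of its variables occurs at only one position, and any two atoms sharing a variable at position $u$ agree at all positions in ${\downarrow}u$. This adapts the shared-initial-segment condition of [9] to non-linear prefixes.

**The padding.** Let $F$ be a CNF over $a_1,\dots,a_n$, and let $\Lambda$ consist of its literals of both signs and the constants $0,1$. The DQBF $\Phi_F$ has the existential variables $a_i$, with no dependencies. For each nonempty $D\in\mathcal D$ and each map $f:\{0,1\}^D\to\Lambda$, it also has an existential variable $z_f$ with dependency set $D$. We write $z_{u,D}$ for $z_f$ when $f(\alpha)=\alpha(u)$.

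The matrix consists of $F$ and the non-tautological clauses expressing

- (P1) $z_{u,D}\leftrightarrow u$, for $u\in D$;
- (P2) $z_{u,D}\leftrightarrow z_{u,D'}$, for $u\in D\cap D'$;
- (P3) $\bigwedge_{u\in D}(z_{u,D}=\alpha(u))\to(z_f\leftrightarrow f(\alpha))$, for all $f$ and $\alpha\in\{0,1\}^D$.

The formula has polynomial size. Its padding only provides new names for literals and constants. Call a first-order clause *valid* if all its ground instances become tautologies when each $z_f(\alpha)$ is replaced by $f(\alpha)$. The axioms from (P1)–(P3) are valid. Hence this replacement turns a refutation of $\exp(\Phi_F)$ in any of our propositional systems into a refutation of $F$.

**Lemma 4.** *Every valid coherent clause $C$ with $O(1)$ literals has an FO-res derivation of size $O(1)$ from $\Phi_F$.*

*Proof.* For each variable $\xi$ of $C$, choose an atom $z_f(\bar t)$ of $C$ containing it. If $f$ is defined on $\{0,1\}^D$ and $\xi$ is at position $u$, put $\langle\xi\rangle=z_{u,D}(\bar t)$. Put $\langle0\rangle=0$ and $\langle1\rangle=1$.

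Let $z_g(\bar t')$ be any atom of $C$, with positions $D'$, and let $u\in D'$. We claim that
$$z_{u,D'}(\bar t')\leftrightarrow\langle t'_u\rangle$$
follows propositionally from $O(1)$ instances of axioms. If $t'_u$ is a constant, this is (P1).

Otherwise $\langle t'_u\rangle=z_{u,D}(\bar t)$, where $\bar t$ and $\bar t'$ agree on ${\downarrow}u$ by coherence. Extend both tuples by zeros to all of $Y$, and change one into the other, one position $v\notin{\downarrow}u$ at a time. For each intermediate tuple, (P2) makes the atoms $z_{u,D''}$ with $u\in D''\in\mathcal D$ equivalent. For each change, some such $D''$ omits $v$, and its atom is unaffected. This proves the claim.

Add the instances of (P3) for the atoms of $C$. Given a propositional assignment satisfying all these instances, let $\gamma(\xi)$ be the value of $\langle\xi\rangle$. Each atom $z_g(\bar t')$ of $C$ then has the value of $g(\bar t'\gamma)$, so $C$ is true by validity. Now apply $(*)$. ∎

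We use Lemma 4 without further mention whenever a bounded clause is valid and coherent.

**Lemma 5.** *A $\mathrm{Res}(2^h)$ refutation of $F$ translates in polynomial time into an FO-res refutation of $\Phi_F$.*

*Proof.* Choose $D$ with $|D|=h$. For each term $T$ with between $2$ and $2^h$ literals, fix a surjection $f:\{0,1\}^D\to T$. Represent $T$ by $z_f(\bar\xi)$, with variables used nowhere else in the line. Literals represent themselves.

The clauses $\{\neg z_f(\alpha),f(\alpha)\}$ and $\{z_f(\bar\xi)\}\cup\{\neg l\mid l\in T\}$ are valid and coherent. So from $R\cup\{z_f(\bar\xi)\}$ we derive $R\cup\{l\}$ for each $l\in T$ by instantiating $\bar\xi$. Conversely, these clauses together give $R\cup\{z_f(\bar\xi)\}$. This simulates $\wedge$-elimination and $\wedge$-introduction, and reduces cut to resolution. Two representatives of the same term are merged by identifying their variables. ∎

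In the next two proofs we use a single $D\in\mathcal D$ and two or three of its positions. All other positions hold $0$. We write $[g]$ for the atom $z_f(\bar t)$ whose intended value is the Boolean expression $g$ in the displayed arguments. Unless we say otherwise, a position not displayed holds $0$.

**Lemma 6.** *If $\delta\ge1$, a Frege refutation of $F$ translates in polynomial time into an FO-res refutation of $\Phi_F$.*

*Proof.* Choose incomparable $u,v\in D$. We put variables named $\xi$ at position $v$ and variables named $\eta$ at position $u$. All clauses below are then coherent.

We encode formulas as series-parallel networks. For a formula $A$ in negation normal form and arguments $t,t'$ for position $v$, define
$$\begin{aligned}
T_l(t,t')&=\{[t\wedge l\wedge\neg\eta],\ [\eta\wedge\neg t']\}&&\text{for a literal }l,\\
T_{A\vee B}(t,t')&=T_A(t,t')\cup T_B(t,t'),\\
T_{A\wedge B}(t,t')&=T_A(t,\xi)\cup T_B(\xi,t').
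\end{aligned}$$
Each $\eta$ and $\xi$ introduced here is fresh, and we call these variables *inner*. The intention is that $T_A(1,0)$ holds for all values of its inner variables exactly if $A$ is true.

Take a one-sided sequent refutation of $F$. Represent a sequent by the union of the clauses $T_A(1,0)$ for its formulas $A$, with disjoint inner variables. Contraction is identification of inner variables. The $\vee$-rule needs at most weakening. The clause for an initial sequent $l,\neg l$ is valid. The clauses of $F$ are translated by resolving with the valid clauses $\{\neg l\}\cup T_l(1,0)$.

For the $\wedge$-rule, suppose we have $R\cup T_A(1,0)$ and $R\cup T_B(1,0)$, and let $\xi$ be fresh. For each $L\in T_A(1,\xi)$ containing $\xi$, let $L_0$ be its instance with $\xi=0$. The clause $\{\neg L_0,L,[\xi]\}$ is valid. Resolving with these clauses gives $R\cup T_A(1,\xi)\cup\{[\xi]\}$. Symmetrically we obtain $R\cup T_B(\xi,0)\cup\{\neg[\xi]\}$, and we resolve on $[\xi]$.

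For cut, we derive $R\cup R'$ from $R\cup T_A(1,0)$ and $R'\cup T_{\neg A}(1,0)$ by recursion on $A$. Here the inner variables of each displayed $T$ occur nowhere else. If $A$ is a literal $l$, setting $\eta=0$ and resolving with valid clauses gives $R\cup\{l\}$ and $R'\cup\{\neg l\}$.

Otherwise, by symmetry, $A=B\wedge B'$ with middle variable $\xi$. Set $\xi$ and the inner variables of $T_{B'}$ to $0$. Every literal of $T_{B'}$ then has a valid negation and can be resolved away, leaving $R\cup T_B(1,0)$. Setting $\xi$ and the inner variables of $T_B$ to $1$ similarly gives $R\cup T_{B'}(1,0)$. The other premise is
$$R'\cup T_{\neg B}(1,0)\cup T_{\neg B'}(1,0).$$
Cut recursively on $B$, and then on $B'$. Each subformula is treated once, so this takes $O(|A|^2)$ steps. Each line has $O(|A|)$ literals outside $R\cup R'$. ∎

For EF we carry the extension variables as first-order variables and eliminate them last to first by substituting constants. This device comes from Buss's simulation of EF by Frege with 0/1-substitution [8]. The additional task is to express the extension definitions inside a single clause.

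**Lemma 7.** *If $\delta\geq2$, an EF refutation of $F$ translates in polynomial time into an FO-res refutation of $\Phi_F$.*

*Proof.* Choose distinct $v,u,u'\in D$ with $v$ incomparable to both $u$ and $u'$. We put variables $\xi,\eta,\eta'$ at positions $v,u,u'$ respectively. In the clauses below, the argument pairs of two atoms at $(u,u')$ are equal or share no variable. Such clauses are coherent.

Take an extended resolution refutation with variables $e_1,\dots,e_m$. Here $e_j=a_j$ for $j\le n$, and for $j>n$ the variable $e_j$ is defined as $g_j(e_{j'},e_{j''})$ with $j',j''<j$. Put
$$N_j=\begin{cases}\{[\xi_j\ne a_j]\}&j\le n,\\ \{[\eta_j\neq\xi_{j'}],\ [\eta'_j\ne\xi_{j''}],\ [g_j(\eta_j,\eta_j')\ne\xi_j]\}&j>n.\end{cases}$$
In the second case all three atoms carry $(\eta_j,\eta'_j)$ at $(u,u')$. If $N_j$ is false, then $\xi_j$ has the value prescribed for $e_j$.

Translate each $e_j$ as $[\xi_j]$. The translation of a defining clause of $e_j$, joined with $N_j$, is valid. For $j\le n$, so are $\{\neg a_j,[\xi_j]\}\cup N_j$ and $\{a_j,\neg[\xi_j]\}\cup N_j$, and these translate the clauses of $F$. Replaying the refutation therefore derives $N_1\cup\dots\cup N_m$.

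Suppose we have $R\cup N_j$ with $R=N_1\cup\dots\cup N_{j-1}$. The variables $\xi_j,\eta_j,\eta'_j$ do not occur in $R$. Substituting constants for them gives clauses $R\cup N^1,\dots,R\cup N^q$ with $q\le8$. Whatever the values of the remaining variables and of the $a_i$, some $N^i$ is false. So for every choice of literals $L_i\in N^i$, the clause $\{\neg L_1,\dots,\neg L_q\}$ is valid. These clauses propositionally contradict $N^1,\dots,N^q$, and $(*)$ gives $R$. After $m$ such rounds we reach the empty clause. ∎

## 5 Matching upper bounds

Let $\Phi$ now be any DQBF of type $\mathcal D$. We first show that incoherent clauses are never needed.

**Lemma 8.** *Every FO-res refutation of $\Phi$ can be made to consist of coherent clauses, with a linear increase in size.*

*Proof.* In each atom $x(\bar t)$, replace every argument $t_u$ that is a variable by a new variable named $(u,\bar t|_{\downarrow u})$. Write $\widehat C$ for the image of a clause $C$. It is coherent, since $v\le u$ implies ${\downarrow}v\subseteq{\downarrow}u$.

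The map acts on each atom separately, so it preserves resolution steps. The image of an axiom is a renaming of that axiom. Finally, $\widehat{C\sigma}=\widehat C\hat\sigma$, where $\hat\sigma$ sends $(u,\theta)$ to $\theta_u\sigma$ if this is a constant, and to $(u,\theta\sigma)$ otherwise. ∎

**The case $\delta=0$.** A set of ground literals *hits* a clause if it meets each of its ground instances.

**Lemma 9.** *If $\delta=0$ and $H$ hits a coherent clause $C$, then some subset of $H$ of size at most $2^h$ hits $C$.*

*Proof.* We prove the bound $2^j$ by induction on the largest number $j$ of variables in a literal of $C$. Split $C$ into components connected by shared variables. The set $H$ hits some component $K$, since otherwise instances of the components that avoid $H$ combine to such an instance of $C$. If $K$ is a ground literal, we are done.

Otherwise choose a variable $\xi$ of $K$ whose position $u$ is minimal. Suppose a literal containing $\xi$ shares a variable at position $u'$ with another literal. As $\delta=0$, the positions $u$ and $u'$ are comparable, so $u\le u'$. By coherence the other literal also contains $\xi$. Hence all literals of $K$ contain $\xi$. Apply the induction hypothesis to the two coherent instances $\xi=0$ and $\xi=1$ of $K$, and take the union. ∎

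Let $C^*$ be the DNF of all consistent terms with at most $2^h$ ground literals that hit $C$. It has size polynomial in $|\Phi|$, and $\bot^*$ is empty. Given a coherent refutation, we derive $C^*$ in $\mathrm{Res}(2^h)$ for each line $C$.

Suppose $A_1,\dots,A_q$ are $2^h$-DNFs, with $q=O(1)$, such that each union of terms $T_i\in A_i$ is inconsistent or hits $C$. By Lemma 9, each line $C^*\vee\neg T_1\vee\dots\vee\neg T_q$ is a weakening of some $l\vee\neg l$ or of some $T\vee\neg T$ with $T\in C^*$, and so has a short derivation. Cutting these lines against the terms of $A_q$, then $A_{q-1}$, and so on, derives $C^*$ in polynomial size. This covers all three cases:

- If $C$ is an axiom, take its at most $2^{|Y|}$ ground instances as the $A_i$.
- If $C=C_1\sigma$, take $C_1^*$. A set that hits $C_1$ also hits $C$.
- If $C$ is the resolvent of $C_1$ and $C_2$, take $C_1^*$ and $C_2^*$. A consistent set that hits both premises hits the resolvent.

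Thus $\exp(\Phi)$ has a $\mathrm{Res}(2^h)$ refutation of polynomially related size.

**The case $\delta\geq2$.** Treat first-order variables as propositional ones, and let $C^\circ$ result from $C$ by replacing each atom $x(\bar t)$ by $\bigvee_\alpha(\bar t=\alpha\wedge x(\alpha))$. Let $E$ be the conjunction of $\exp(\Phi)$.

For an axiom $C$, a case distinction on at most $|Y|$ variables gives a short Frege proof of $E\to C^\circ$. On formulas of this form, resolution is a propositional inference and instantiation is a substitution that leaves $E$ unchanged. We obtain a polynomial-size proof of $\neg E$ in Frege with substitution, and hence in EF. This argument works for every type.

**The case $\delta=1$.** We remove the substitutions by defining, for each clause, values of its variables that falsify it whenever any values do. The basic step formalises the 2-SAT argument of [1].

**Lemma 10.** *Let $G$ be a disjunction of formulas, each containing at most two of the variables $\xi_1,\dots,\xi_m$. There are formulas $w_1,\dots,w_m$ in the other variables of $G$ such that $G(\bar w)\to G(\bar\xi)$ has a Frege proof of size quasi-polynomial in $|G|$.*

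*Proof.* For distinct literals $l,l'$ over $\bar\xi$, take the disjuncts of $G$ whose $\xi$-variables are among those of $l$ and $l'$, and set $l=1$ and $l'=0$ in them. Let $I(l,l')$ be their disjunction. Frege has short proofs of $I(l,l')\leftrightarrow I(\neg l',\neg l)$ and of
$$\neg G\leftrightarrow\bigwedge_{l\neq l'}\big(I(l,l')\wedge l\to l'\big).\tag{1}$$

Let $I_1$ be the $2m\times2m$ matrix $I$ with true diagonal. For $2\le i\le4m^2+2$, define the Boolean matrix product $I_i=I_{\lfloor i/2\rfloor}I_{\lceil i/2\rceil}$. The entries are formulas of quasi-polynomial size. The rest of the proof consists of polynomially many substitution instances of polynomial-size Frege proofs.

Associativity gives $I_iI_j=I_{i+j}$ by induction on $i+j$, and hence $I_i\le I_{i+1}$ entrywise. By the pigeonhole principle, $I_i=I_{i+1}$ for some $i\le4m^2+1$. So $J=I_{4m^2+1}$ satisfies $I_1J=J$. Writing $J_l$ for the row of $l$, we conclude that $I(l,l')$ implies $J_{l'}\le J_l$ entrywise, and therefore also lexicographically.

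Assume $\neg G(\bar\xi)$. By (1) and induction on $i$, we have $J(l,l')\wedge l\to l'$. The rows $J_l$ and $J_{\neg l}$ must then differ, since otherwise the true diagonal gives both $J(l,\neg l)$ and $J(\neg l,l)$.

Let $w_i$ state that $J_{\xi_i}$ is lexicographically smaller than $J_{\neg\xi_i}$. Under $\bar w$, a literal $l$ is true iff $J_l<J_{\neg l}$. If $l$ is true and $I(l,l')$ holds, then
$$J_{l'}\le J_l<J_{\neg l}\le J_{\neg l'},$$
so $l'$ is true. By (1), $\neg G(\bar w)$ holds. ∎

To apply this to a coherent clause $C$, break the ties of $\le$ by a fixed linear order, obtaining a strict partial order $\prec$ with the same incomparable pairs. The *level* of a position, and of a variable at that position, is its number of $\prec$-predecessors. Levels lie between $0$ and $h-1$.

Incomparable $u,v\in D$ have the same predecessors. Indeed, any $u'\prec u$ lies in $D$ and is comparable with $v$ because $\delta=1$, and $v\prec u'$ is impossible. It follows that, for $u\in D$, the positions of $D$ of lower level than $u$ are exactly the predecessors of $u$. Moreover, $D$ has at most two positions of each level.

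A *$j$-block* of $C$ is a component of literals connected by shared variables of level at least $j$. By coherence and the last paragraph, all literals of a $j$-block have the same positions of level below $j$, with the same arguments there. In particular, a $(j+1)$-block contains at most two variables of level $j$.

For $j=h,\dots,0$ and each $j$-block $K$, we construct witnesses for the variables of $K$ of level at least $j$. They are formulas in the ground atoms and the other variables of $K$, and come with a Frege proof of $K^\circ(\text{witnesses})\to K^\circ$.

For $j=h$ there is nothing to do. For $j<h$, the $(j+1)$-blocks inside $K$ share no variables of level above $j$, so we can insert all their witnesses at once. This gives a disjunction in which each disjunct has at most two variables of level $j$. Apply Lemma 10 to these variables, and substitute the new witnesses into the old ones.

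There are only $h$ rounds, and the $0$-blocks share no variables. We thus obtain formulas $\bar w_C$ in the ground atoms and a quasi-polynomial Frege proof of
$$C^\circ(\bar w_C)\to C^\circ(\bar\xi).\tag{2}$$

Now derive $E\to C^\circ(\bar w_C)$ for each line $C$ of a coherent refutation. For an axiom this is the case distinction used above. Otherwise $C^\circ(\bar w_C)$ follows from one instance of each premise, whose arguments are constants or formulas from $\bar w_C$. Each such instance follows from the formula already derived for that premise, by substituting these arguments for $\bar\xi$ throughout the proof of (2) for the premise. The result is a Frege proof of $\neg E$ of quasi-polynomial size.

Finally, a D-IR-calc clause has at most $2^{|Y|}$ ground instances. A D-IR-calc refutation therefore grounds to a resolution refutation of $\exp(\Phi)$ with linear overhead. Together with Section 4, this proves the trichotomy.

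**Theorem 11.** *Fix a type $\mathcal D$. Let $P$ be $\mathrm{Res}(2^h)$ if $\delta=0$, Frege if $\delta=1$, and EF if $\delta\ge2$.*

1. *If a DQBF $\Phi$ of type $\mathcal D$ has an FO-res refutation of size $s$, then $\exp(\Phi)$ has a $P$-refutation of size polynomial in $s+|\Phi|$, or quasi-polynomial if $\delta=1$.*
2. *Every $P$-refutation of a CNF $F$ translates in polynomial time into an FO-res refutation of $\Phi_F$. Conversely, an FO-res refutation of $\Phi_F$ gives a $P$-refutation of $F$ within the bound of (1).*
3. *The shortest D-IR-calc refutation of $\Phi_F$ and the shortest resolution refutation of $F$ have polynomially related sizes.*

Part (2) is an effective simulation in the sense of [15], with a padding that does not depend on the proof. Some restriction on the formulas is unavoidable there, since FO-res is plain resolution when all predicates are nullary. For $\delta=1$ we do not know whether the quasi-polynomial loss can be avoided.

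Taking $\mathcal D=\{\emptyset,\{u\}\}$ and the formulas of [16] that separate $\mathrm{Res}(2)$ from resolution gives the following.

**Corollary 12.** *There are QBFs of size $n^{O(1)}$ with a single universal variable that have polynomial-size FO-res refutations and require size $2^{n^{\Omega(1)}}$ in IR-calc.*

The original translation of [17, 5] keeps each universal literal $u$ as an atom $p(u)$ and adds the units $p(1)$ and $\neg p(0)$. Our proofs also classify this variant, for which only $h$ matters.

**Corollary 13.** *If FO-res works on the translation with $p$, then parts (1) and (2) of Theorem 11 hold with $P=\mathrm{Res}(2)$ for $h=1$, Frege for $h=2$, and EF for $h\geq3$. The upper bound for $h=2$ is quasi-polynomial.*

*Proof.* In Lemma 4 take $\langle\xi\rangle=p(\xi)$. The claim in its proof now follows directly from (P1) and the two units, so coherence is not needed. Lemma 5 is unchanged, and Lemmas 6 and 7 work with any two or three positions of a largest $D$.

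For the upper bounds, give $p(0)$ and $p(1)$ their intended values. The EF argument is unchanged. If $h=2$, every literal has at most two variables, so Lemma 10 gives (2) directly. If $h=1$, every component has at most two ground instances, so the conclusion of Lemma 9 holds for all clauses. ∎

Resolving $p$ away is thus not a harmless preprocessing step. On QBFs with prefix $\exists^*\forall u\,\forall v\,\exists^*$, it lowers the strength of FO-res from Frege to $\mathrm{Res}(4)$. Padding the formulas of [16] that separate $\mathrm{Res}(5)$ from $\mathrm{Res}(4)$ shows that the loss can be exponential.
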